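# A fixed point theorem for mappings that shrink area faster than they stretch length, with applications to nonmonotone mixed equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Lipschitz mapping $G$, let $\operatorname{Lip}(G)$ be its Lipschitz constant and let $\operatorname{Dil}(G)$ be the largest factor by which it can multiply the area of a surface. We prove that a Lipschitz self-mapping of a nonempty bounded closed convex subset of a Banach space has a fixed point whenever $\operatorname{Lip}(G)\operatorname{Dil}(G)<1$. No compactness is assumed, and the Lipschitz constant may be arbitrarily large. The constant $1$ cannot be increased, and area cannot be replaced by three-dimensional volume. We deduce that a monotone mixed equilibrium problem on a bounded closed convex subset of a Hilbert space remains solvable after a nonmonotone Lipschitz operator $T$ is added, provided that $I-rT$ satisfies this inequality for some $r>0$. A solution then lies in the norm closure of a one-parameter family of proximal orbits.

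**MSC:** 47H10; 47H09; 47J20; 47J25; 90C33; 54F50

**Keywords:** fixed point; area contraction; mixed equilibrium problem; proximal algorithm; real tree

## 1 Introduction

In what follows, $E$ is a real Banach space and $H$ is a real Hilbert space. Let $K\subset H$ be nonempty, closed and convex, and let $F:K\times K\to\mathbb R$, $\varphi:K\to\mathbb R\cup\{+\infty\}$ and $T:K\to H$ be given. We study the *mixed equilibrium problem*

$$\text{find } x\in K \text{ such that } F(x,y)+\langle Tx,y-x\rangle+\varphi(y)-\varphi(x)\ge 0,\quad \forall y\in K. \tag{1.1}$$

For $T=0$ and $\varphi=0$ this is the equilibrium problem of Blum and Oettli [1]. For $F=0$ and $\varphi=0$ it is a variational inequality.

Proximal methods for monotone equilibrium problems were developed by Moudafi [2] and by Combettes and Hirstoaga [3]. Song and Zhang [4] proved strong convergence of an anchored proximal method and weak convergence of a relaxed one, assuming that the mixed problem is monotone and solvable. Konnov [5] treated weakly monotone bifunctions. Recent work on nonmonotone proximal methods uses conditions of Minty type, which compare every point of the graph with a distinguished solution [6, 7].

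Without monotonicity, even existence is a problem in infinite dimensions. The solutions of (1.1) are the fixed points of a proximal mapping, and the usual fixed point theorems require either some compactness or a bound on the stretching of distances by all iterates; see Goebel and Kirk [8]. The preprint [9] extends the theorem for nonexpansive mappings to all reflexive spaces. On the other hand, Kakutani's example [10] gives fixed point free self-mappings of the Hilbert ball with Lipschitz constant arbitrarily close to $1$. Lin and Sternfeld [11] showed that every noncompact bounded closed convex set has a Lipschitz self-mapping without approximate fixed points.

Contraction of area is a familiar hypothesis in dynamics. Smith [12] used it to prove convergence of bounded solutions of differential equations in $\mathbb R^n$, and Li and Muldowney [13] used it to exclude invariant closed curves in Banach spaces; see also [14, 15]. We know of no result that derives a fixed point of a mapping from such a hypothesis without compactness. The triangle contractive mappings of [16] are a different notion, defined by comparing triples of points rather than surfaces.

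Our main objective is to prove that stretching of length can be compensated by shrinking of area. Theorem 3.1 states that a Lipschitz self-mapping $G$ of a nonempty bounded closed convex subset of $E$ has a fixed point if

$$\operatorname{Lip}(G)\operatorname{Dil}(G)<1, \tag{1.2}$$

or if some iterate of $G$ satisfies this inequality. The number $\operatorname{Dil}(G)$ is defined in Section 2. For a differentiable mapping in $H$, it is at most the supremum of the product of the two largest singular values of the derivative. Since $\operatorname{Dil}(G)\le\operatorname{Lip}(G)^2$, the theorem contains the existence part of Banach's principle on such sets. It also covers mappings with many fixed points and chaotic iterates.

For problem (1.1) we use the following assumptions.

**Condition 1.1** The set $K$ is bounded, $T$ is Lipschitz, $\varphi$ is proper, convex and lower semicontinuous, and for all $x,y,z\in K$:

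- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

No monotonicity is required of $T$. Given $r>0$ and $x\in K$, let $Gx$ be the unique $z\in K$ such that

$$F(z,y)+\langle Tx,y-z\rangle+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in K. \tag{1.3}$$

We consider two schemes, modelled on the relaxed and anchored methods of [4].

**Algorithm 1** Given $x_0\in K$ and $s\in[0,1]$, take one relaxed step and then full steps:

$$x_0^s=(1-s)x_0+sGx_0,\qquad x^s_{n+1}=Gx^s_n,\quad n\ge0.$$

We will show that if Condition 1.1 holds and $\operatorname{Lip}(I-rT)\operatorname{Dil}(I-rT)<1$, then some sequence $x^{s_k}_{n_k}$ converges strongly to a solution of (1.1).

**Algorithm 2** Given also an anchor $u\in K$ and $\alpha\in(0,1)$, run Algorithm 1 with $\alpha u+(1-\alpha)G$ in place of $G$.

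This scheme gives approximate solutions when the above product equals $1$.

The model for the proof is the case of zero area. Wenger and Young [17] showed that Lipschitz mappings from suitable simply connected spaces into purely $2$-unrectifiable spaces factor through trees. Continuous self-mappings of bounded complete trees have fixed points; see [18]. When areas are small but positive, a tree approximation is available for a family of surfaces of small total area. The difficulty is that these surfaces must be chosen to suit the dynamics, while the dynamics on the tree depends on the choice. We resolve this by a backward selection through a sequence of trees, and it is there that (1.2) is used.

Section 2 collects the lemmas on area and trees. Section 3 proves the fixed point theorem, and Section 4 treats the two algorithms. Section 5 contains further consequences, examples of sharpness and some remarks.

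## 2 Preliminaries and basic results

Let $w$ be a Lipschitz mapping of a plane rectangle into $E$. By Kirchheim's theorem [19], for almost every point $p$ there is a seminorm $N_p$ on $\mathbb R^2$ with $\|w(p+v)-w(p)\|=N_p(v)+o(|v|)$. Following Gromov [20], put

$$\operatorname{area}(w)=\int \sup\{|\det(\ell_1,\ell_2)| : \ell_1,\ell_2 \text{ linear functionals},\ |\ell_1|,|\ell_2|\le N_p\}\,dp .$$

The integrand is at most $2N_p(1,0)N_p(0,1)$. In a Hilbert space it equals $\|\partial_1w\wedge\partial_2w\|$, so we recover the usual area.

For a Lipschitz mapping $G:K\to E$, let $\operatorname{Dil}(G)$ be the least $q\ge0$ such that $\operatorname{area}(G\circ w)\le q\operatorname{area}(w)$ for all such $w$ with values in $K$. This number is submultiplicative under composition, and $\operatorname{Dil}(G)\le\operatorname{Lip}(G)^2$.

**Lemma 2.1** ([21, Lemma 2.2]; see also [4, Lemma 2.2]) *Let $K\subset H$ be nonempty, closed and convex, let $F$ satisfy (A1)–(A4), and let $\varphi$ be proper, convex and lower semicontinuous. For $r>0$ and $x\in H$ there is a unique $z=J_rx\in K$ with*

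$$F(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in K.$$

*The mapping $J_r$ is nonexpansive.*

A metric space $Y$ is a *real tree* if and only if it is connected and $0$-hyperbolic [22, Chapter 2]. We write $[\![x,y]\!]$ for the segment from $x$ to $y$. The components of $Y\setminus\{y\}$ are the *branches* at $y$. We use the following standard facts.

- (R1) If consecutive points of $y_0,\dots,y_n$ are at distance at most $2\eta$, then each point of $[\![y_0,y_n]\!]$ is within $\eta$ of some $y_k$.
- (R2) We have $y\in[\![x,v]\!]$ if and only if no branch at $y$ contains both $x$ and $v$. If $d(v',v)<d(y,v)$, then $v$ and $v'$ lie in the same branch at $y$.
- (R3) Connected subsets are subtrees. The nearest point projection onto a compact subtree $Y'$ is nonexpansive, and the projection of $x$ lies on $[\![x,y]\!]$ for every $y\in Y'$. Projections onto nested subtrees compose. If $d(x,x')<d(x,Y')$, then $x$ and $x'$ have the same projection.
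- (R4) Compact subtrees that meet pairwise have a common point.

Let $c:[0,\infty)\to E$ be locally Lipschitz. A *flap* is a Lipschitz mapping $w:[a,b]\times[0,1]\to E$, where $0\le a<b$, such that $w(t,0)=c(t)$. Given countably many flaps, form a space $X$ by gluing each rectangle to $[0,\infty)$ along its bottom edge.

A *path* in $X$ is a finite concatenation of Lipschitz paths, each lying in the half-line or in one rectangle. Its length is the length of its image in $E$. Let $\rho(x,y)$ be the infimum of the lengths of paths from $x$ to $y$. Clearly $\|c(s)-c(t)\|\le\rho(s,t)$.

The next lemma combines the Besicovitch-type argument used to estimate widths of surfaces in [20] with a standard tree approximation; compare [23].

**Lemma 2.2** *Suppose that the flaps have total area at most $\delta^2/4$. Then there is a continuous pseudometric $d$ on $[0,\infty)$ whose metric quotient is a real tree and which satisfies $\rho-\delta\le d\le\rho$.*

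*Proof* Put $h(x)=\rho(0,x)$. Let $\mu(x,y)$ be the supremum of $\min_\gamma h$ over all paths $\gamma$ from $x$ to $y$, and set

$$d(x,y)=h(x)+h(y)-2\mu(x,y).$$

We have $\mu(x,z)\ge\min\{\mu(x,y),\mu(y,z)\}$ and $\mu(x,y)\le\min\{h(x),h(y)\}$. Hence $d$ is a $0$-hyperbolic pseudometric, whose Gromov product at $0$ is $\mu$. On a path of length $\ell$ from $x$ to $y$ we have $2h\ge h(x)+h(y)-\ell$, so $d\le\rho$. In particular, $d$ is continuous on $[0,\infty)$. The quotient of $[0,\infty)$ is therefore connected, and it is a real tree.

For the lower bound, fix a path $\gamma$ from $x$ to $y$ and put

$$a=\min_\gamma h,\qquad e=\rho(x,y)-h(x)-h(y)+2a.$$

It suffices to show $e\le\delta$. Assume $e>0$ and let $0<\eta<e/2$. Take paths $\gamma_x,\gamma_y$ from $0$ to $x,y$ of lengths at most $h(x)+\eta$ and $h(y)+\eta$. Define $f=(f_1,f_2):X\to\mathbb R^2$ by

$$f_1=a-h,\qquad f_2=\rho(\cdot,x)-h(x)+a .$$

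Then

$$f_2\le f_1+\eta\ \text{ on }\gamma_x,\qquad f_1\le0\ \text{ on }\gamma,\qquad f_2\ge e-f_1-\eta\ \text{ on }\gamma_y .$$

The complement of these three closed half-planes is an open triangle $\Omega$ of area $(e-2\eta)^2/4$. Straight-line homotopies inside the half-planes deform the image of the loop $\gamma_x\gamma\gamma_y^{-1}$ into $\partial\Omega$. So this image winds once around every point of $\Omega$. The loop is contractible in $X$, because each rectangle deformation retracts onto its bottom edge. Hence $\Omega\subset f(X)$.

Both $f_1$ and $f_2$ are $1$-Lipschitz for $\rho$. Differentiating along lines in a rectangle gives $|df_i(p)v|\le N_p(v)$ almost everywhere, first for a countable dense set of directions $v$ and then for all $v$. By the area formula, the image of the rectangle under $f$ has measure at most the area of its flap. The image of the half-line has measure zero. Thus $(e-2\eta)^2\le\delta^2$, and we let $\eta\to0$. $\square$

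For the rest of this section, $K\subset E$ is closed, $G:K\to K$ is $L$-Lipschitz with $L\ge1$, and $c:[0,\infty)\to K$ is continuous with $c(t+1)=Gc(t)$. Fix $\kappa\in(0,1)$ and put

$$\delta_j=\kappa^j,\qquad \varepsilon_j=\frac{12L}{1-\kappa}\,\delta_j,\qquad\text{so that}\qquad \varepsilon_j=\varepsilon_{j+1}+12L\delta_j. \tag{2.1}$$

A *tower* is a sequence $(d_j)_{j\ge j_0}$ of continuous pseudometrics on $[0,\infty)$ whose quotients $Y_j$ are real trees and which satisfy, for all $s,t\ge0$,

$$\|c(s)-c(t)\|\le d_j(s,t)+\delta_j, \tag{2.2}$$

$$d_j(s,t)\le d_{j+1}(s,t)+\delta_j, \tag{2.3}$$

$$\max\{d_j(s+1,t+1),\,d_{j+1}(s+1,t+1)\}\le L\big(d_j(s,t)+\delta_j\big). \tag{2.4}$$

A parameter $t\ge0$ also names its image in $Y_j$. Thus $y\in[\![s,t]\!]_j$ means that $d_j(s,y)+d_j(y,t)=d_j(s,t)$. The shift $t\mapsto t+1$ is always applied to parameters. The image of $[0,g]$ in $Y_j$ is a compact subtree, denoted by $Y_j(g)$.

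Let $s,t\in[0,g]$. Subdivide $[\![s,t]\!]_{j+1}$ into steps of length at most $\delta_j$, using parameters in $[0,g]$. By (2.3) and (R1),

$$\text{for each } b\in[\![s,t]\!]_j \text{ there is } y\in[0,g] \text{ with } y\in[\![s,t]\!]_{j+1} \text{ and } d_j(y,b)\le\delta_j. \tag{2.5}$$

We call $(a,b)$ a *repelling pair at level $j$* if $a+1,a,b,b+1$ lie in this order on a segment of $Y_j$, and both $d_j(a,a+1)$ and $d_j(b,b+1)$ are at least $\varepsilon_j/2$.

**Lemma 2.3** *Suppose that a tower has a repelling pair $(a,b)$ at level $j$, with $a,b\in[0,g]$. Then $\|c(t)-Gc(t)\|\le4L\varepsilon_j$ for some $t\in[0,g]$, and $G$ has a fixed point in the closure of $c([0,\infty))$.*

*Proof* Write $\delta=\delta_j$ and $\varepsilon=\varepsilon_j$. We first shrink the pair.

Choose parameters $a=t_0,\dots,t_n=b$ in $[0,g]$, ordered along $[\![a,b]\!]_j$, with steps of length at most $\delta$. Identify $\Sigma=[\![a+1,b+1]\!]_j$ with a real interval, oriented from $a+1$ to $b+1$. Let $p_k$ be the coordinate of $t_k$, and let $p_k+\theta_k$ be the coordinate of the projection of $t_k+1$ onto $\Sigma$. Then $\theta_0\le-\varepsilon/2$ and $\theta_n\ge\varepsilon/2$. By (2.4),

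$$|\theta_{k+1}-\theta_k|\le3L\delta\le\varepsilon/4 .$$

Choose $k_1<k_2$ with $\theta_{k_1}\le-\varepsilon/2$, $\theta_{k_2}\ge\varepsilon/2$ and $|\theta_k|<\varepsilon/2$ for $k_1<k<k_2$. Then $k_2\ge k_1+2$, and $(t_{k_1},t_{k_2})$ is a repelling pair.

Let $k_1<k<k_2$, and suppose that $d_j(t_k+1,\Sigma)>2L\varepsilon$. Let $l>k$ be the first index for which $l=k_2$ or $p_l-p_k\ge\varepsilon$. Then

$$d_j(t_l+1,t_k+1)\le L(\varepsilon+2\delta)\le2L\varepsilon .$$

By (R3) these two points have the same projection, so $\theta_l=\theta_k-(p_l-p_k)$. If $l=k_2$, this gives $\theta_l<\varepsilon/2$. Otherwise it gives $\theta_l<-\varepsilon/2$. Both are impossible.

Hence $d_j(t_k,t_k+1)\le2L\varepsilon+\varepsilon/2$ for $k_1<k<k_2$. At $k_1$ and $k_2$ the bound increases by at most $3L\delta$. Put $Z_j=\{t_{k_1},\dots,t_{k_2}\}$. By (2.2),

$$\|c(t)-Gc(t)\|\le4L\varepsilon_j\quad\text{for all }t\in Z_j. \tag{2.6}$$

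This proves the first assertion.

Next we pass to level $j+1$. Rename the smaller pair $(a,b)$. By (2.5), there is $a'\in[\![a+1,b+1]\!]_{j+1}$ with $d_j(a',a)\le\delta$. The point $b$ is within $\delta$ of $[\![a',b+1]\!]_j$. So there is $b'\in[\![a',b+1]\!]_{j+1}$ with $d_j(b',b)\le2\delta$. By (2.3) and (2.4),

$$d_{j+1}(b',b+1)\ge\varepsilon/2-3\delta,\qquad d_{j+1}(b'+1,b+1)\le3L\delta .$$

The same bounds hold for $a'$ and $a$. Since $\varepsilon/2-3\delta-3L\delta\ge\varepsilon_{j+1}/2$, fact (R2) shows that $(a',b')$ is a repelling pair at level $j+1$. Shrinking it gives a finite set $Z_{j+1}\subset[\![a+1,b+1]\!]_{j+1}$.

The points $t+1$, $t\in Z_j$, form a chain from $a+1$ to $b+1$ with $d_{j+1}$-steps at most $2L\delta$. By (R1), (2.2) and (2.6), every point of $c(Z_{j+1})$ is within $5L\varepsilon_j$ of $c(Z_j)$.

Repeating the construction gives finite sets $Z_i$ for all $i\ge j$. As $\sum\varepsilon_i<\infty$, the union of the sets $c(Z_i)$ is totally bounded. A sequence with one term from each $c(Z_i)$ therefore has a convergent subsequence. By (2.6), its limit is a fixed point. $\square$

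We call $\xi\in[0,g]$ a *center of $Y_j(g)$* if

$$d_j(y,v)\le d_j(y+1,v)+\varepsilon_j\quad\text{whenever } y,v\in[0,g] \text{ and } y\in[\![\xi,v]\!]_j. \tag{2.7}$$

In words, the shift makes almost no progress in any direction leading away from $\xi$. This is an analogue on a tree of a Minty solution.

**Lemma 2.4** *If there is no repelling pair at level $j$ with both entries in $[0,g]$, then $Y_j(g)$ has a center.*

*Proof* Call $(y,v)\in[0,g]^2$ *bad* if $d_j(y,v)>d_j(y+1,v)+\varepsilon_j$. If there is no bad pair, every point is a center.

For a bad pair, choose $y'\in[0,g]$ on $[\![y,v]\!]_j$ with $d_j(y,y')=\delta_j$. By (2.4),

$$d_j(y'+1,v)<d_j(y',v)+(2L+1)\delta_j-\varepsilon_j\le d_j(y',v)-\varepsilon_j/2 .$$

So $d_j(y',y'+1)\ge\varepsilon_j/2$, and $y'+1$ lies in the branch at $y'$ that contains $v$. Add $y'$ to this branch and intersect with $Y_j(g)$. The result is a compact subtree $U(y,v)$ which contains $v$ but not $y$.

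If two such subtrees were disjoint, their base points $y'$ would form a repelling pair. By (R4), some $\xi\in[0,g]$ lies in all of them. For each bad pair we then have $[\![\xi,v]\!]_j\subset U(y,v)$, and hence $y\notin[\![\xi,v]\!]_j$. $\square$

**Lemma 2.5** *Let $\xi$ be a center of $Y_{j+1}(g+1)$. Let $\xi'\in[0,g]$ represent the projection of $\xi$ onto $Y_j(g)$ in the tree $Y_j$. Then $\xi'$ is a center of $Y_j(g)$.*

*Proof* Suppose that $b,v\in[0,g]$, $b\in[\![\xi',v]\!]_j$ and $d_j(b,v)>d_j(b+1,v)+\varepsilon_j$. Then $d_j(b,b+1)>\varepsilon_j$. By (R3), $b\in[\![\xi,v]\!]_j$, and so $b\in[\![\xi,b+1]\!]_j$ by (R2).

By (2.5), there is $y\in[0,g+1]$ with $y\in[\![\xi,b+1]\!]_{j+1}$ and $d_j(y,b)\le\delta_j$. Since $\xi$ is a center, (2.4) gives

$$d_{j+1}(y,b+1)\le d_{j+1}(y+1,b+1)+\varepsilon_{j+1}\le2L\delta_j+\varepsilon_{j+1}.$$

By (2.3) and (2.1), $d_j(b,b+1)\le(2L+2)\delta_j+\varepsilon_{j+1}\le\varepsilon_j$. This is a contradiction. $\square$

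## 3 Existence of a fixed point

In this section we prove the main result.

**Theorem 3.1** *Let $K$ be a nonempty closed convex subset of a real Banach space, and let $G:K\to K$ be a Lipschitz mapping such that*

$$\operatorname{Lip}(G^p)\operatorname{Dil}(G^p)<1\quad\text{for some integer } p\ge1 .$$

*Fix $x_0\in K$ and define*

$$c(n+s)=G^n\big((1-s)x_0+sGx_0\big),\qquad n=0,1,2,\dots,\quad s\in[0,1].$$

*Assume that $D=\sup_{t\ge0}\|c(t)-x_0\|$ is finite, as it is when $K$ is bounded. Then:*

*(i) $G$ has a fixed point in the closure of $c([0,\infty))$;*

*(ii) there are $C,\beta>0$, depending only on $p$, $\operatorname{Lip}(G)$, $\operatorname{Lip}(G^p)$ and $\operatorname{Dil}(G^p)$, such that*

$$\min_{0\le t\le n}\|c(t)-Gc(t)\|\le CDn^{-\beta}\quad\text{for all } n\ge1 .$$

*Proof* The curve $c$ is locally Lipschitz and satisfies $c(t+1)=Gc(t)$. The case $D=0$ is trivial, so we rescale to $D=1$. Put $L=\max\{1,\operatorname{Lip}(G)\}$.

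Since $\operatorname{Dil}\le\operatorname{Lip}^2$, the hypothesis implies $\max\{1,\operatorname{Lip}(G^p)\}\operatorname{Dil}(G^p)<1$. By submultiplicativity, there are $\lambda>1$, $q\in(0,1)$ and $C_0\ge1$ such that

$$\lambda q<1,\qquad \operatorname{Lip}(G^n)\le C_0\lambda^n,\qquad \operatorname{Dil}(G^n)\le C_0q^n\quad(n\ge0).$$

Fix $\kappa\in(0,1)$ with $\lambda q<\kappa^3$, and define $\delta_j,\varepsilon_j$ by (2.1). All constants below depend only on $L,C_0,\lambda,q,\kappa$.

**Step 1. Flaps of small area.** Let $a>0$ and $n=\lceil a\rceil-1$. For $0\le i\le n$ put

$$\gamma_i(s)=x_0+\frac{s-i}{a-i}\big(c(a-i)-x_0\big),\qquad s\in[i,a].$$

Let $\sigma_i:[0,a]\to K$ equal $c$ on $[0,i]$ and $G^i\circ\gamma_i$ on $[i,a]$. Then $\sigma_n=c|_{[0,a]}$, while $\sigma_0$ is a segment of length at most $1$.

For $i<n$, the paths $\sigma_{i+1}$ and $\sigma_i$ agree on $[0,i]$. On $[i,a]$ we have $\sigma_{i+1}=G^i\circ\tilde\gamma_i$, where $\tilde\gamma_i(s)=c(s-i)$ on $[i,i+1]$ and $\tilde\gamma_i=G\circ\gamma_{i+1}$ on $[i+1,a]$. The paths $\tilde\gamma_i$ and $\gamma_i$ have the same endpoints, and their lengths add up to at most $2+L$. The linear homotopy between them lies in $K$ and has area at most $2(2+L)^2$.

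Apply $G^i$ to this homotopy, and extend it by the stationary homotopy on $[0,i]$. Stack the resulting homotopies for $i=n-1,\dots,0$. This gives a flap $w_a:[0,a]\times[0,1]\to K$ that is constant on each vertical edge and has top edge $\sigma_0$. If $n=0$, take the stationary homotopy.

For an integer $j\ge0$ and a real $t>j$, define a flap over $[j,t]$ by

$$w_{t,j}(s,\tau)=G^jw_{t-j}(s-j,\tau).$$

Its area is at most $2(2+L)^2C_0\sum_{i\ge0}q^{i+j}$. Consequently there is $C_1\ge1$ such that

$$\operatorname{area}(w_{t,j})\le C_1q^j,\qquad \operatorname{length}w_{t,j}(\cdot,1)\le C_1\lambda^j,\qquad \operatorname{length}c|_{[0,j]}\le C_1\lambda^j. \tag{3.1}$$

Moreover,

$$w_{t+1,j+1}(s+1,\tau)=Gw_{t,j}(s,\tau). \tag{3.2}$$

**Step 2. Towers from nested finite sets.** Let $A_{j+1}\subset A_{j+2}\subset\cdots$ be finite subsets of $[0,\infty)$. Form $X_j$ from the flaps

$$w_{t+k,\,i},\qquad i\ge j,\quad t\in A_{i+1},\quad k\in\{0,\dots,i\},\quad t+k>i,$$

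and let $\rho_j$ be its path pseudometric.

Since $X_{j+1}\subset X_j$, we have $\rho_j\le\rho_{j+1}$ on the half-line. By (3.2) and the nesting of the sets, the shift extends to a mapping $X_j\to X_{j+1}$ which multiplies lengths by at most $L$. Hence

$$\rho_j(s+1,t+1)\le\rho_{j+1}(s+1,t+1)\le L\rho_j(s,t).$$

Suppose that

$$(i+1)\,|A_{i+1}|\,C_1q^i\le\tfrac14(1-\kappa^2)\kappa^{2i}\quad\text{for all } i\ge j. \tag{3.3}$$

Then the flaps of $X_i$ have total area at most $\delta_i^2/4$ for every $i\ge j$. Lemma 2.2 gives pseudometrics $d_i$ with $\rho_i-\delta_i\le d_i\le\rho_i$. By the inequalities above, $(d_i)_{i\ge j}$ is a tower. Note that $d_i$ depends only on $A_{i+1},A_{i+2},\dots$.

Finally,

$$d_j(0,t)\le2C_1\lambda^j\quad\text{for all } t\in A_{j+1}. \tag{3.4}$$

For $t\le j$ this follows from (3.1). For $t>j$, follow the half-line from $0$ to $j$, and then the left, top and right edges of $w_{t,j}$.

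**Step 3. Choice of the finite sets.** Put $B=2C_1+\varepsilon_0$. For an integer $N\ge0$, let $J(N)$ be the least nonnegative integer such that

$$2BC_1\lambda^N(i+1)(\lambda/\kappa)^{i+1}q^i\le\tfrac14(1-\kappa^2)\kappa^{2i}\quad\text{for all } i\ge J(N). \tag{3.5}$$

It exists because $\lambda q<\kappa^3$. The function $J$ is nondecreasing, and $c_1N\le J(N)\le c_2(N+1)$ for some constants $c_1,c_2>0$. Put $m=J(0)$.

Fix $N\ge2$ and write $J=J(N)$. Choose a finite set $A\subset[0,N+J]$ which is $\delta_J$-dense with respect to arc length along $c$. By (3.1), we can arrange that $|A|\le2B\lambda^N(\lambda/\kappa)^J$. Put $A_i=A$ for all $i>J$. Then (3.5) gives (3.3) for $j=J$, and we obtain a tower $(d_i)_{i\ge J}$. There are two cases.

*Case 1. There is a repelling pair at level $J$ with both entries in $[0,N+J]$.* Lemma 2.3 gives assertion (i), together with

$$\min_{0\le t\le N+J}\|c(t)-Gc(t)\|\le4L\varepsilon_J. \tag{3.6}$$

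*Case 2. There is no such pair.* We extend the tower down to level $m$. For $j=J,J-1,\dots,m$ we construct a center $\xi_j$ of $Y_j(N+j)$ such that

$$d_j(y,A_{j+1})\le\varepsilon_j\quad\text{for all } y\in[\![0,\xi_j]\!]_j. \tag{3.7}$$

Lemma 2.4 provides $\xi_J$, and (3.7) holds for $j=J$ by the choice of $A$.

Suppose that $\xi_j$ has been constructed. By (3.4) and (3.7),

$$d_j(0,\xi_j)\le B\lambda^j. \tag{3.8}$$

If $j>m$, take a $\delta_j$-dense subset of $[\![0,\xi_j]\!]_j$ with at most $B\lambda^j/\delta_j+1$ points, and select a nearest point of $A_{j+1}$ for each of them. This gives $A_j\subset A_{j+1}$ with

$$|A_j|\le2B(\lambda/\kappa)^j,\qquad d_j(y,A_j)\le\varepsilon_j+\delta_j\quad\text{for all } y\in[\![0,\xi_j]\!]_j .$$

By (3.5) with $N=0$, inequality (3.3) now holds for $i=j-1$ as well. So the tower extends to level $j-1$.

Let $\xi_{j-1}\in[0,N+j-1]$ represent the projection of $\xi_j$ onto $Y_{j-1}(N+j-1)$. It is a center by Lemma 2.5. If $b\in[\![0,\xi_{j-1}]\!]_{j-1}$, then $b\in[\![0,\xi_j]\!]_{j-1}$ by (R3). By (2.5), there is $y\in[\![0,\xi_j]\!]_j$ with $d_{j-1}(b,y)\le\delta_{j-1}$. Using (2.3), we get

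$$d_{j-1}(b,A_j)\le\varepsilon_j+3\delta_{j-1}\le\varepsilon_{j-1}.$$

This is (3.7) at level $j-1$. The induction is complete, and (3.8) holds for all $m\le j\le J$.

**Step 4. Estimates in Case 2.** For $m\le j\le J$ and integers $1\le g\le N$, let $z_j(g)\in[0,g]$ represent the projection of $\xi_j$ onto $Y_j(g)$. Put $h_j(g)=d_j(0,z_j(g))$. As $g$ increases, these points advance along $[\![0,\xi_j]\!]_j$. Thus $h_j$ is nondecreasing, $h_j\le B\lambda^j$, and

$$\|c(z_j(g'))-c(z_j(g))\|\le h_j(g')-h_j(g)+\delta_j\quad\text{for } g\le g'. \tag{3.9}$$

Let $g<N$. We claim that

$$h_j(g+1)-h_j(g)\le\delta_j\ \Longrightarrow\ \|c(z_j(g))-Gc(z_j(g))\|\le2\varepsilon_j, \tag{3.10}$$

and, for $j<J$,

$$h_{j+1}(g+1)-h_{j+1}(g)\le\delta_{j+1}\ \Longrightarrow\ \|c(z_j(g))-c(z_{j+1}(g))\|\le\varepsilon_j. \tag{3.11}$$

To prove (3.10), write $z=z_j(g)$ and $z'=z_j(g+1)$, so that $d_j(z,z')\le\delta_j$. Since $z+1\in[0,g+1]$, we have $z'\in[\![\xi_j,z+1]\!]_j$. By (2.7) and (2.4),

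$$d_j(z',z+1)\le d_j(z'+1,z+1)+\varepsilon_j\le2L\delta_j+\varepsilon_j .$$

Now (3.10) follows from (2.2).

To prove (3.11), write also $v=z_{j+1}(g)$ and $v'=z_{j+1}(g+1)$, so that $d_{j+1}(v,v')\le\delta_{j+1}$. Projections compose, so $z$ represents the projection of $\xi_{j+1}$ onto $Y_j(g)$. Since $v\in[0,g]$, we have $z\in[\![v,\xi_{j+1}]\!]_j$. By (2.5), there is $y\in[0,N+j+1]$ with

$$y\in[\![v,\xi_{j+1}]\!]_{j+1},\qquad d_j(y,z)\le\delta_j .$$

If $y\in[\![v,v']\!]_{j+1}$, then $d_{j+1}(y,v)\le\delta_{j+1}$. Otherwise $\xi_{j+1},y,v',z+1$ lie in this order on a segment of $Y_{j+1}$, because $z+1\in[0,g+1]$. In that case (2.7) and (2.4) give

$$d_{j+1}(y,v')\le d_{j+1}(y,z+1)\le2L\delta_j+\varepsilon_{j+1}.$$

In both cases, (2.2) applied at levels $j$ and $j+1$ yields

$$\|c(z)-c(v)\|\le\|c(z)-c(y)\|+\|c(y)-c(v)\|\le(2L+4)\delta_j+\varepsilon_{j+1}\le\varepsilon_j .$$

**Step 5. Proof of (i).** We may assume that Case 2 occurs for every $N\ge2$. The numbers $z_j(g)$ and $h_j(g)$ depend on $N$. For fixed $j\ge m$ and $g\ge1$, they are defined for all large $N$, and they lie in the compact intervals $[0,g]$ and $[0,B\lambda^j]$. Along a diagonal subsequence of values of $N$, they converge to limits $\bar z_j(g)$ and $\bar h_j(g)$ for all such $j$ and $g$.

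Each $\bar h_j$ is bounded and nondecreasing. Choose integers $g_m\le g_{m+1}\le\cdots$ such that

$$\bar h_j(g')-\bar h_j(g)<\delta_j\quad\text{whenever } g'\ge g\ge g_j ,$$

and put $u_j=c(\bar z_j(g_j))$. The inequality is strict. So, for each fixed pair $g'\ge g\ge g_j$, it also holds for $h_j$ when $N$ is large in the subsequence.

Passing to the limit in (3.10) with $g=g_j$ gives

$$\|u_j-Gu_j\|\le2\varepsilon_j .$$

Passing to the limit in (3.9) with $(g,g')=(g_j,g_{j+1})$, and in (3.11) with $g=g_{j+1}$, gives

$$\|u_j-u_{j+1}\|\le2\delta_j+\varepsilon_j .$$

Therefore $\{u_j\}$ is a Cauchy sequence, and its limit is a fixed point of $G$.

**Step 6. Proof of (ii).** Let $j$ be the largest integer with $B(\lambda/\kappa)^j\le N-1$. Once $N$ exceeds a constant, we have $m\le j\le J(N)$.

In Case 2, the $N-1$ increments of $h_j$ add up to at most $B\lambda^j$. One of them is thus at most $\delta_j$, and (3.10) applies. In Case 1 we use (3.6). In either case,

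$$\min_{0\le t\le N+J(N)}\|c(t)-Gc(t)\|\le4L\varepsilon_j .$$

Here $N+J(N)=O(N)$ and $\varepsilon_j=O(N^{-\beta})$, with $\beta=\log(1/\kappa)/\log(\lambda/\kappa)$. This proves (ii) for large $n$. The remaining values are covered by increasing $C$, since $\|x_0-Gx_0\|\le1$. $\square$

## 4 Solutions obtained from Algorithms 1 and 2

In this section we return to (1.1). We call $z\in K$ an *$\varepsilon$-solution* if $\varphi(z)<\infty$ and

$$F(z,y)+\langle Tz,y-z\rangle+\varphi(y)-\varphi(z)\ge-\varepsilon\|y-z\|,\quad\forall y\in K .$$

**Theorem 4.1** *Let $K\subset H$ be nonempty, closed and convex, and let Condition 1.1 hold. Suppose that, for some $r>0$, the mapping $S=I-rT:K\to H$ satisfies $\operatorname{Lip}(S)\operatorname{Dil}(S)<1$. Then (1.1) has a solution. Moreover, for every $x_0\in K$, Algorithm 1 has the following properties.*

*(i) There are $s_k\in[0,1]$ and integers $n_k\ge0$ such that $x^{s_k}_{n_k}$ converges strongly to a solution.*

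*(ii) For each $n\ge1$, there are $s\in[0,1]$ and $k\le n$ such that $x^s_k$ is an $\varepsilon$-solution with $\varepsilon=Cr^{-1}n^{-\beta}\operatorname{diam}K$. The constants $C,\beta>0$ depend only on $\operatorname{Lip}(S)$ and $\operatorname{Dil}(S)$.*

*Proof* By Lemma 2.1, the mapping in (1.3) is $G=J_r\circ S$. Hence $\operatorname{Lip}(G)\le\operatorname{Lip}(S)$ and $\operatorname{Dil}(G)\le\operatorname{Dil}(S)$. For $z=Gx$, inequality (1.3) reads

$$F(z,y)+\langle Tz,y-z\rangle+\varphi(y)-\varphi(z)\ge\tfrac1r\langle Sx-Sz,y-z\rangle .$$

Consequently,

$$Gx\ \text{ is an }\varepsilon\text{-solution with }\ \varepsilon=r^{-1}\operatorname{Lip}(S)\|x-Gx\|. \tag{4.1}$$

In particular, the fixed points of $G$ solve (1.1). Since $x^s_n=c(n+s)$, both assertions follow from Theorem 3.1. Its proof uses only upper bounds for $\operatorname{Lip}(G)$ and $\operatorname{Dil}(G)$, which gives the stated dependence of the constants. $\square$

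**Theorem 4.2** *In the setting of Theorem 4.1, assume only that $\operatorname{Lip}(S)\operatorname{Dil}(S)\le1$. For all $x_0,u\in K$ and $\alpha\in(0,1)$, some sequence $x^{s_k}_{n_k}$ generated by Algorithm 2 converges strongly to a point $x_\alpha$ with*

$$x_\alpha=\alpha u+(1-\alpha)Gx_\alpha .$$

*The point $Gx_\alpha$ is an $\varepsilon$-solution with $\varepsilon=\alpha r^{-1}\operatorname{Lip}(S)\operatorname{diam}K$.*

*Proof* For $\alpha u+(1-\alpha)G$, the product in (1.2) is at most $(1-\alpha)^3<1$, so Theorem 3.1 applies. Since $\|x_\alpha-Gx_\alpha\|\le\alpha\operatorname{diam}K$, the last assertion follows from (4.1). $\square$

## 5 Deduced results and some remarks

The first consequence needs neither reflexivity nor weak compactness.

**Theorem 5.1** *Let $K$ be a nonempty bounded closed convex subset of a Banach space. Every nonexpansive mapping $G:K\to K$ with $\operatorname{Dil}(G^p)<1$ for some $p\ge1$ has a fixed point.*

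*Proof* Apply Theorem 3.1, noting that $\operatorname{Lip}(G^p)\le1$. $\square$

The next result concerns the fully implicit proximal step of [4], with no monotonicity or convexity imposed on the bifunction.

**Theorem 5.2** *Let $K\subset H$ be nonempty, bounded, closed and convex. Let $\Phi:K\times K\to\mathbb R$ and $\varphi:K\to\mathbb R$ be arbitrary, and let $r>0$. Suppose that a Lipschitz mapping $G:K\to K$ satisfies (1.2) and*

$$\Phi(Gx,y)+\varphi(y)-\varphi(Gx)+\tfrac1r\langle y-Gx,Gx-x\rangle\ge0,\quad\forall x,y\in K .$$

*Then there is $x\in K$ with $\Phi(x,y)+\varphi(y)-\varphi(x)\ge0$ for all $y\in K$.*

*Proof* Take a fixed point given by Theorem 3.1. $\square$

**Example 5.3** Let $K$ be the closed unit ball of $\ell^2$, with standard basis $\{e_i\}$. Let $\psi_i:\mathbb R\to\ell^2$ be $C^1$ curves which vanish on $(-\infty,3/4]$ and satisfy $\|\psi_i'\|\le M$. Put

$$S_0x=\sum_i\psi_i(x_i),\qquad T=I-S_0-S_1,$$

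where $S_1:K\to\ell^2$ is any $\eta$-Lipschitz mapping.

Near each point of $K$, at most one summand of $S_0$ is nonzero. So the derivative of $S_0$ has norm at most $M$ and rank at most one. Every plane therefore has an orthonormal basis with one vector in the kernel of this derivative. It follows that

$$\operatorname{Lip}(I-T)\le M+\eta,\qquad \operatorname{Dil}(I-T)\le\eta(M+\eta).$$

If $\eta(M+\eta)^2<1$, then (1.1) is solvable for every $F$ and $\varphi$ in Condition 1.1.

Here $M$ can be arbitrarily large. For instance, take $\psi_i(s)=\psi(s)e_i$, where $\psi(1)>1$ and $\psi'=M$ somewhere in $(3/4,1)$. Then the derivative of $I-S_0$ has the eigenvalue $1-M$ at some points. Also, $S_0$ dilates the noncompact set $\{e_i\}$, so it is not condensing.

We next show that the constant in (1.2) and the use of two-dimensional area are both sharp.

**Theorem 5.4**

*(i) There is a fixed point free self-mapping $G$ of a bounded closed convex subset of $\ell^1$ with $\operatorname{Lip}(G)\operatorname{Dil}(G)=1$. On the unit ball of $\ell^2$, there are fixed point free self-mappings for which this product is less than any prescribed number greater than $1$.*

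*(ii) There is a fixed point free Lipschitz self-mapping of a bounded closed convex subset of $\ell^2$ whose range lies in a countable union of triangles, and so has zero three-dimensional volume.*

*Proof* (i) Both examples are classical [8, 10]. The right shift on $\{x\in\ell^1:x_i\ge0,\ \sum x_i=1\}$ is an isometry without fixed points. On the unit ball of $\ell^2$, take

$$Gx=(\eta(1-\|x\|),x_1,x_2,\dots),\qquad 0<\eta\le1 .$$

It has no fixed point, and $\operatorname{Lip}(G)\operatorname{Dil}(G)\le(1+\eta^2)^{3/2}$.

(ii) Let $K=\{x\in\ell^2:x_i\ge0,\ \sum x_i\le1\}$. For integers $k\ge1$ and $t\in[k,k+1]$, put $e(t)=(k+1-t)e_k+(t-k)e_{k+1}$. The set

$$Y=\{s\,e(t):0\le s\le1,\ t\ge1\}$$

is the union of the triangles with vertices $0,e_k,e_{k+1}$. Define

$$(Px)_i=\Big(x_i-\sup_{|k-i|\ge2}x_k\Big)^+ .$$

The support of $Px$ is contained in two adjacent indices, and each coordinate of $P$ is $2$-Lipschitz. Hence $P$ is a $4$-Lipschitz retraction of $K$ onto $Y$.

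Define $V:Y\to Y$ by $V(s\,e(t))=a\,e(\theta)$, where

$$a=1-\min\{1,t-1\}\,\big(1-|3s-1|\big)^+,\qquad 
\theta=\begin{cases}1,& s\le1/3,\\ \max\{1,\ t-1+(6s-4)^+\},& s>1/3.\end{cases}$$

At $s=1/3$ the two formulas for $V$ agree, because both give $\theta=1$ for $t\le2$, while $a=0$ for $t\ge2$. For $s\le1/3$, the dependence on $t$ carries the factor $3s$. So $V$ is Lipschitz on each triangle, with a common constant. Any two points of $Y$ can be joined within $Y$ by a path at most $\sqrt2$ times as long as their distance, passing if necessary through $0$ or through a common edge. Thus $V$ is Lipschitz.

We have $V(0)=e_1$. A fixed point with $s>0$ would require $a=s$ and $\theta=t$. If $s\ge2/3$, then $a=1$, so $s=1$ and $\theta=t+1$. If $s<2/3$, then $\theta=t$ forces $t=1$, so $a=1\ne s$. Hence $V$ has no fixed point, and neither has $V\circ P$. $\square$

For the examples in $\ell^2$, the variational inequality for $T=I-G$ on $K$ has no solution. So the same two limitations apply to Theorem 4.1.

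**Remark 5.5** (1) Theorem 3.1 does not assert convergence of an individual Picard orbit. Every Lipschitz self-mapping of $[0,1]$ has $\operatorname{Dil}(G)=0$, including the chaotic tent map. This is why the parameter $s$ varies in Theorem 4.1.

(2) The rate in Theorem 4.1(ii) is independent of the dimension, but it counts iterations for the best value of $s$. Finding that value by a grid search may take a number of trials exponential in $n$. No polynomial bound on the total work is claimed.

(3) The factor $\operatorname{Lip}(G)$ in (1.2) is needed only in Step 3, where the number of flaps retained at level $j$ grows with $\lambda^j$ and each has area of order $q^j$. We do not know whether $\operatorname{Dil}(G)<1$ alone guarantees a fixed point for a Lipschitz self-mapping of a bounded closed convex set. Theorem 5.4 does not exclude this.

## References

1. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **63**, 123–145 (1994)
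2. Moudafi, A: Proximal point algorithm extended to equilibrium problems. *J. Nat. Geom.* **15**, 91–100 (1999)
3. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. *J. Nonlinear Convex Anal.* **6**, 117–136 (2005)
4. Song, Y, Zhang, Q: Proximal algorithms for a class of mixed equilibrium problems. *Fixed Point Theory Appl.* **2012**, 166 (2012)
5. Konnov, IV: Application of the proximal point method to nonmonotone equilibrium problems. *J. Optim. Theory Appl.* **119**, 317–333 (2003)
6. Evens, B, Pas, P, Latafat, P, Patrinos, P: Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity. arXiv:2305.03605 (2023)
7. Brito, JMM, Lara, F, Yuan, J: Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm. arXiv:2611.23997 (2026)
8. Goebel, K, Kirk, WA: *Topics in Metric Fixed Point Theory*. Cambridge University Press, Cambridge (1990)
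9. OpenAI: Fixed points of nonexpansive maps in reflexive Banach spaces. Preprint, github.com/openai/math (2026)
10. Kakutani, S: Topological properties of the unit sphere of a Hilbert space. *Proc. Imp. Acad. Tokyo* **19**, 269–271 (1943)
11. Lin, PK, Sternfeld, Y: Convex sets with the Lipschitz fixed point property are compact. *Proc. Am. Math. Soc.* **93**, 633–639 (1985)
12. Smith, RA: Some applications of Hausdorff dimension inequalities for ordinary differential equations. *Proc. R. Soc. Edinb. A* **104**, 235–259 (1986)
13. Li, MY, Muldowney, JS: Lower bounds for the Hausdorff dimension of attractors. *J. Dyn. Differ. Equ.* **7**, 457–469 (1995)
14. Wu, C, Kanevskiy, I, Margaliot, M: $k$-contraction: theory and applications. *Automatica* **136**, 110048 (2022)
15. Anikushin, M: On the Bendixson criterion for attractors of dynamical systems in metric spaces. arXiv:2611.10918 (2026)
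16. Daykin, DE, Dugdale, JK: Triangle contractive self maps of a Hilbert space. *Fundam. Math.* **83**, 187–195 (1974)
17. Wenger, S, Young, R: Lipschitz homotopy groups of the Heisenberg groups. *Geom. Funct. Anal.* **24**, 387–402 (2014)
18. Espínola, R, Kirk, WA: Fixed point theorems in $\mathbb R$-trees with applications to graph theory. *Topol. Appl.* **153**, 1046–1055 (2006)
19. Kirchheim, B: Rectifiable metric spaces: local structure and regularity of the Hausdorff measure. *Proc. Am. Math. Soc.* **121**, 113–123 (1994)
20. Gromov, M: Filling Riemannian manifolds. *J. Differ. Geom.* **18**, 1–147 (1983)
21. Peng, JW, Liou, YC, Yao, JC: An iterative algorithm combining viscosity method with parallel method for a generalized equilibrium problem and strict pseudocontractions. *Fixed Point Theory Appl.* **2009**, 794178 (2009)
22. Chiswell, I: *Introduction to $\Lambda$-Trees*. World Scientific, Singapore (2001)
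23. Kerr, A: Tree approximation in quasi-trees. *Groups Geom. Dyn.* **17**, 1193–1233 (2023)
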